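\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\Q{\mathbb{Q}}
\def\cV{\mathcal{V}}\def\cH{\mathcal{H}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bi{\mathbf{i}}
\def\bp{\mathbf{p}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\one{\mathbf{1}}\def\hk{\mathbin{\lrcorner}}
\def\tr{\operatorname{tr}}\def\Pf{\operatorname{Pf}}
\def\cyc{\mathrm{cyc}}

\begin{document}

\title{On a Rational Sum-of-Squares Certificate for the\\ $6\times6$ Inverse Relative Gain Array}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-24pt}
\begin{abstract}
In this paper we show that nonnegativity of the inverse relative gain array (IRGA) of a real $6\times6$ positive-definite matrix has a certificate of the kind that Uhlmann and Wang posed as a challenge. More specifically, we prove that the numerator of the $(1,6)$ entry, as a polynomial in the fifteen Cholesky parameters, is a sum of squares (SOS) of polynomials with rational coefficients. No multiplier is needed, and by permutation symmetry this one entry certifies the whole array. The proof is by hand and ends with three Gram matrices of order at most three. As a consequence, their $5\times5$ polynomial $J_{512}$, for which they had found a numerical decomposition, is a rational sum of squares. The challenge was phrased with $(1,2)$ as the typical entry, and we do not decide whether that numerator is also a sum of squares in order six.\\
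~\\
{\bf Keywords}: Hadamard Product, Pl\"ucker Relations, Rational Certificates, Relative Gain Array, Sum of Squares.
\end{abstract}

\section{Introduction}

A property of matrices of one fixed size can often be reduced to the nonnegativity of a single polynomial. The most direct evidence for such a property is a decomposition of that polynomial into squares with rational coefficients. Such a decomposition need not exist. A nonnegative polynomial may fail to be a sum of squares, and a rational polynomial that is a sum of real squares may fail to be a sum of rational squares\,\cite{scheiderer}. Even when a decomposition exists, it may be much too large to find by semidefinite programming.

Uhlmann and Wang\,\cite{uw1} proposed a concrete test of these difficulties. They conjectured that $(G\circ G^{-1})^{-1}$ is entrywise nonnegative for real positive-definite $G$ of order $n\leq6$, and they showed that this fails for $n=7$. They reduced the conjecture to the numerator of any one off-diagonal entry, written in Cholesky parameters, and offered the case $n=6$ as a challenge for SOS methods.

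The goal of this paper is to construct such a certificate. We prove that the numerator $J_{616}$ of the corner entry is a rational sum of squares (Theorem~\ref{main}), and we deduce the same for the four off-diagonal numerators in the first row of the $5\times5$ array (Theorem~\ref{five}). We first review what is known and recast the problem in exterior algebra. We then derive an exact formula for $J_{616}$ in which only three terms are not squares, and we absorb those terms with quadratic relations among minors.

\section{Background}

The relative gain array $G\circ G^{-T}$ originates in process control\,\cite{bristol,js}. For positive-definite $G$ its inverse has unit row and column sums, so nonnegativity makes the inverse doubly stochastic. In\,\cite{uw1} the numerator of the $(1,2)$ entry was written as a rational sum of 25 squares for $n=4$. For $n=5$ a numerical decomposition was found but could not be made rational. For $n=6$ the numerator has 676,505 terms, and no decomposition was found.

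The same authors have since proved the conjecture\,\cite{uw2}, in two ways that avoid certifying the numerator. One is a continuation argument. The other combines bordering identities with a ten-square certificate for an auxiliary inequality in dimension four. They also obtain SOS decompositions of related quantities in which a covariance matrix is held fixed and the coefficients depend on it. Nonnegativity is therefore known. What we add is a polynomial certificate in all fifteen variables at once.

Several of our tools are classical. The splitting of the Frobenius norm in Section~\ref{multi} amounts to Fiedler's inequality that $G\circ G^{-1}-I$ is positive semidefinite\,\cite{fiedler}. Adding Pl\"ucker relations to a quadratic form to make it semidefinite is Thorpe's device\,\cite{thorpe}. The relations in Lemmas~\ref{two} and~\ref{three} include Wirtinger's identity and a part of the associative identity of Harvey and Lawson\,\cite{hl}. True inequalities of this type can fail to have SOS proofs\,\cite{bkm,gt}, so we certify each one that we use.

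\section{The IRGA and its Numerators}

Diagonal scaling does not change $K=G\circ G^{-1}$, so let $G=LL^T$ with $L$ unit lower triangular. The numerator of the $(i,j)$ entry of $K^{-1}$ is
\[
J_{nij}=(\operatorname{adj}K)_{ij},
\]
an integer polynomial in the entries of $L$. Let $n=6$ and $U=L^T$. Then $K$ is the Gram matrix, for the Frobenius product, of the idempotents $P_k=Ue_ke_k^TU^{-1}$. With $U_0$ the central $4\times4$ block of $U$, write
\[
U=\begin{bmatrix}1&a^T&t\\0&I&b\\0&0&1\end{bmatrix}^{-1}
\begin{bmatrix}1&0&0\\0&U_0&0\\0&0&1\end{bmatrix},
\qquad \sigma=a^Tb,\quad \gamma=|a|^2+|b|^2 .
\]
The entries of $a,b,t,U_0,U_0^{-1}$ are integer polynomials in $L$.

Let $\cV$ be the span of all the $P_k$, and $\cH$ the span of $P_2,\ldots,P_5$. Put $\ba=-P_1$ and $\bb=-P_6$, and let $z,\theta_1,\ldots,\theta_4,z'$ be the basis dual to $\ba,P_2,\ldots,P_5,\bb$. The general element of $\cV$ is
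\begin{equation}\label{coords}
\begin{bmatrix}-z&-\psi^T&-f\\0&\Psi&\psi'\\0&0&-z'\end{bmatrix},
\qquad
\begin{aligned}
\Psi&=U_0\Theta U_0^{-1},\quad \Theta=\operatorname{diag}(\theta_1,\ldots,\theta_4),\\
\psi&=za+\Psi^Ta,\quad \psi'=z'b+\Psi b,\\
f&=tz+(\sigma-t)z'+a^T\Psi b.
\end{aligned}
\end{equation}
We regard these entries as 1-forms on $\cV$. {\em All products of forms, including those within matrix products, are exterior products.} In particular $\Psi^2=0$, the matrices $\Psi\Psi^T$ and $\Psi^T\Psi$ are skew, and $(\Psi\Psi^T\Psi)^T=-\Psi^T\Psi\Psi^T$. A product of 1-forms is evaluated on a product of vectors as a determinant. Contraction is defined by $\mu'(\mu\hk\bw)=(\mu\mu')(\bw)$. Contracting a decomposable multivector by a 1-form leaves it decomposable.

Give $\cV$ the semidefinite inner product with quadratic form $\|\Psi\|_F^2+|\psi|^2+|\psi'|^2$, and extend it to multivectors. Put $\one=P_2+\cdots+P_5$ and $\tau=\tr\Psi$. The identity matrix is $\bi=\one-\ba-\bb$, and it satisfies $\langle\bi,\cdot\rangle=\tau$, $\|\bi\|^2=4$ and $f(\bi)=0$. Let
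\[
\omega=P_2\wedge\cdots\wedge P_5=\one\wedge\omega_0,
\qquad \omega_0=\textstyle\bigwedge_{k=3}^5(P_k-\tfrac14\one).
\]
For forms of equal degree put $\langle\mu,\mu'\rangle=\langle\mu\hk\omega,\mu'\hk\omega\rangle$. This is $\|\omega\|^2$ times the usual inner product of their restrictions to $\cH$. Finally let $\phi=a^T\Psi a$ and $\phi'=b^T\Psi b$, and define the decomposable multivectors
\[
\by=f\hk\big((\ba-\bb)\wedge\omega_0\big),\qquad \bz=f\hk(\ba\wedge\bb\wedge\omega_0).
\]

The diagonal entries $-z,-z'$ in (\ref{coords}) contribute only to $K_{11}$ and $K_{66}$, which do not occur in $J_{616}$. Separating the contribution of the corner entry $f$ therefore gives
\[
J_{616}=-\langle\ba\wedge\omega,\bb\wedge\omega\rangle
+\tfrac14\|f\hk((\ba-\bb)\wedge\omega)\|^2-\tfrac14\|f\hk((\ba+\bb)\wedge\omega)\|^2 .
\]
The first term is $\langle\phi,\phi'\rangle$ because $\langle\ba,\bb\rangle=0$. The two contractions are $\bi\wedge\by+2\bz$ and $\bi\wedge(f\hk\omega)$. Hence
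\begin{equation}\label{start}
J_{616}=\|\by\|^2+\|\bz\|^2+\langle\phi,\phi'\rangle-\|f\|^2+\tfrac14\|\tau f\|^2 .
\end{equation}
The parameter $t$ now occurs only in the first two terms. This is the reason for choosing the corner entry.

\section{Certifying nonnegativity with multivectors}\label{multi}

For polynomials in the entries of $L$, write $F\succeq F'$ if $F-F'$ is a sum of squares of polynomials over $\Q(\sqrt2)$. If $F\succeq0$ has rational coefficients, then replacing each $(p+\sqrt2\,q)^2$ by $p^2+2q^2$ gives a decomposition over $\Q$. A positive-semidefinite quadratic form with rational coefficients takes values $\succeq0$ on polynomial arguments. All multivectors below have polynomial coefficients.

For skew $4\times4$ matrices write $M\cdot M'=\sum_{j<k}M_{jk}M'_{jk}$ and $|M|^2=M\cdot M$. We use the skew matrices of forms
\[
N=\Psi-\Psi^T,\qquad \Xi=N^2=-\Psi\Psi^T-\Psi^T\Psi,\qquad
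\Gamma=\psi\psi^T,\qquad\Gamma'=\psi'\psi'^T,
\]
together with $\Gamma^\pm=\Gamma\pm\Gamma'$ and $\Delta=N\Gamma^--\Gamma^-N$.

Let $A_1,A_2,A_3$ be the matrices of left multiplication by the quaternions $i,j,k$, and $B_1,B_2,B_3$ those of right multiplication by $-i,-j,-k$. These are skew orthogonal integer matrices. They satisfy $A_1A_2=A_3$ and $B_1B_2=B_3$ cyclically, and $A_iB_j=B_jA_i$. Define 1-forms $\alpha_i,\beta_i$ by the first of the equations
\[
N=\tfrac1{\sqrt2}\sum_i(\alpha_iA_i+\beta_iB_i),\qquad
\Xi=\sum_i(\hat\alpha_iA_i+\hat\beta_iB_i).
\]
The second follows, with $\hat\alpha_1=\alpha_2\alpha_3$ and $\hat\beta_1=\beta_2\beta_3$ cyclically.

Since $\|M\|_F^2=\tr M^2+|M-M^T|^2$, the quadratic form on $\cV$ is the sum of the squares of the eighteen linear functions $\theta_k,\alpha_i,\beta_i,\psi_k,\psi'_k$. By Cauchy--Binet, $\|\bw\|^2$ is the sum of the squared values of $\bw$ on the exterior monomials in these forms. Let $\|\bw\|_k^2$ be the part of this sum from monomials with no $\theta$ and exactly $k$ factors from $\psi,\psi'$. Then
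\[
\|\bw\|^2\succeq\|\bw\|_0^2+\|\bw\|_1^2+\|\bw\|_2^2 .
\]
We split $\|\bw\|_1^2=\|\bw\|_\psi^2+\|\bw\|_{\psi'}^2$ in the obvious way.

For a 2-vector $\bw$ and 1-forms $\mu_i$, with $w_{ij}=(\mu_i\mu_j)(\bw)$, we have
\begin{equation}\label{pl}
\tfrac12(\mu_1\mu_2\mu_3\mu_4)(\bw\wedge\bw)=w_{12}w_{34}-w_{13}w_{24}+w_{14}w_{23}.
\end{equation}

\begin{lemma}\label{two}
Let $\bw$ be a 2-vector in $\cV$.

(a) If $(\psi^T\psi')^2(\bw\wedge\bw)=0$, then
\[
\|\bw\|_2^2\succeq\tfrac19|\Gamma^+(\bw)|^2+\tfrac89|\Gamma^-(\bw)|^2+\tfrac56\big((\psi^T\psi')(\bw)\big)^2 .
\]

(b) If $\bw$ is decomposable, then $\|\bw\|_2^2\succeq\big((\psi^TA_i\psi')(\bw)\big)^2$ for each $i$, and
\[
\|\bw\|_2^2\succeq\sum_i\Big(\tfrac37\big(A_i\cdot\Gamma^+(\bw)\big)^2+\tfrac47\big(A_i\cdot\Gamma^-(\bw)\big)^2\Big).
\]
Both statements in (b) also hold with $B_i$ in place of $A_i$.
\end{lemma}

\begin{proof}
Evaluate all forms on $\bw$, and let $M=(\psi\psi'^T)(\bw)$. Then
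\begin{equation}\label{n2a}
\|\bw\|_2^2=|\Gamma|^2+|\Gamma'|^2+\|M\|_F^2\succeq\tfrac12|\Gamma^+|^2+\tfrac12|\Gamma^-|^2+\tfrac14(\tr M)^2 .
\end{equation}
By (\ref{pl}) the hypothesis of (a) says that $(\tr M)^2=2\Gamma\cdot\Gamma'+\tr M^2$, that is,
\begin{equation}\label{n2b}
\|\bw\|_2^2=|\Gamma^-|^2+|M-M^T|^2+(\tr M)^2 .
\end{equation}
Taking $\frac29$ of (\ref{n2a}) and $\frac79$ of (\ref{n2b}) proves (a).

If $\bw$ is decomposable, (\ref{n2b}) also holds with $A_i\psi'$ in place of $\psi'$, which gives the first claim of (b). For skew $S$, the sums $\sum_i(A_i\cdot S)^2$ and $\sum_i(B_i\cdot S)^2$ are the two numbers $|S|^2\pm2\Pf S$. The matrices $\Gamma$, $\Gamma'$ and $\Gamma^-+\sqrt{-1}\,(M-M^T)$ are images of $\bw$ under $\psi$, $\psi'$ and $\psi+\sqrt{-1}\,\psi'$, so their Pfaffians vanish. The first two give
\[
\|\bw\|_2^2\succeq\tfrac12\sum_i\big((A_i\cdot\Gamma^+)^2+(A_i\cdot\Gamma^-)^2\big).
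\]
The third gives $\Pf\Gamma^-=\Pf(M-M^T)$, so (\ref{n2b}) yields $\|\bw\|_2^2\succeq\sum_i(A_i\cdot\Gamma^-)^2$. Take $\frac67$ of the former and $\frac17$ of the latter. The same argument applies to the $B_i$.
\end{proof}

\begin{lemma}\label{four}
If $\bw$ is a decomposable 4-vector in $\cV$, then $\|\bw\|^2\succeq\frac16\big((\psi^T\Xi\psi')(\bw)\big)^2$.
\end{lemma}

\begin{proof}
The value $(\psi^T\Xi\psi')(\bw)$ is the sum of the six terms $(\psi^TA_i\psi')(\hat\alpha_i\hk\bw)$ and $(\psi^TB_i\psi')(\hat\beta_i\hk\bw)$. By Lemma~\ref{two}(b) the sum of their squares is $\preceq\|\bw\|_2^2$.
\end{proof}

\begin{lemma}\label{three}
If $\bw$ is a decomposable 3-vector in $\cV$, then
\[
\|\bw\|^2\succeq\tfrac23|(\Xi\psi)(\bw)|^2+\tfrac23|(\Xi\psi')(\bw)|^2+\tfrac27|\Delta(\bw)|^2 .
\]
\end{lemma}

\begin{proof}
From $\Psi^2=0$ we get $\tr N^3=0$, which says that $\beta_1\beta_2\beta_3=-\alpha_1\alpha_2\alpha_3$. Let $d=(\alpha_1\alpha_2\alpha_3)(\bw)$, and define vectors in $\R^4$ by
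\[
u_i=(\psi\hat\alpha_i)(\bw),\qquad v_j=(\psi\hat\beta_j)(\bw),\qquad w_{ij}=(\psi\alpha_i\beta_j)(\bw).
\]
Define $3\times3$ matrices by $R_{ij}=((A_i\cdot\Gamma)\alpha_j)(\bw)$ and $S_{ij}=((B_i\cdot\Gamma)\beta_j)(\bw)$, and define $R^\pm,S^\pm$ in the same way from $\Gamma^\pm$. We use the relations
\begin{equation}\label{minors}
u_1u_2^T-u_2u_1^T=d\,(\Gamma\alpha_3)(\bw),\qquad
\sum_{i,j}(\hat\alpha_i\beta_j)(\bw)\,(\alpha_i\hat\beta_j)(\bw)=-3d^2 ,
\end{equation}
and the cyclic shifts of the first. With $-3d^2$ written as $3d\,(\beta_1\beta_2\beta_3)(\bw)$, these are general identities among $3\times3$ minors. They are checked by taking the factors of $\bw$ dual to the $\alpha_i$. The second implies $\|\bw\|_0^2\succeq8d^2$.

Now $(\Xi\psi)(\bw)=u+v$, where $u=\sum A_iu_i$ and $v=\sum B_jv_j$. The first relation in (\ref{minors}) gives $|u|^2=\sum|u_i|^2-2d\tr R$, and trivially $|u|^2\preceq3\sum|u_i|^2$. Weighting these by $\frac9{10}$ and $\frac1{10}$, and treating $v$ likewise, gives
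\begin{equation}\label{uv}
|u|^2+|v|^2\preceq\tfrac65\Big(\sum|u_i|^2+\sum|v_j|^2\Big)-\tfrac95d(\tr R-\tr S).
\end{equation}

For the cross term, apply (\ref{pl}) to the contraction of $\bw$ by an arbitrary linear combination of the $\psi_k$. For every symmetric $Q$ this gives $u_1^TQv_1=w_{22}^TQw_{33}-w_{23}^TQw_{32}$, and cyclically in either index. Taking $Q=A_iB_j$ yields $2u^Tv=-w^TCC'w$, where $w$ lists the $w_{ij}$ and
\[
(Cw)_{ij}=w_{ij}+A_i\sum_kA_kw_{kj},\qquad (C'w)_{ij}=w_{ij}+B_j\sum_kB_kw_{ik}.
\]
These are commuting symmetric integer matrices, each equal to the identity minus three times a projection. The eigenvalues of $CC'$ thus lie in $\{1,-2,4\}$, and $2u^Tv\preceq2\sum|w_{ij}|^2$. Since $|u+v|^2\preceq\frac54(|u|^2+|v|^2)+\frac32u^Tv$, we conclude from (\ref{uv}) that
\[
\|\bw\|_\psi^2\succeq\tfrac23|(\Xi\psi)(\bw)|^2+\tfrac32d(\tr R-\tr S).
\]
The corresponding statement holds for $\psi'$.

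Lemma~\ref{two}(b), applied to each $\alpha_j\hk\bw$ and $\beta_j\hk\bw$, gives
\begin{align*}
\|\bw\|_2^2&\succeq\tfrac37\big(\|R^+\|_F^2+\|S^+\|_F^2\big)+\tfrac47\big(\|R^-\|_F^2+\|S^-\|_F^2\big)\\
&\succeq\tfrac17(\tr R^+)^2+\tfrac17(\tr S^+)^2+\tfrac27|\Delta(\bw)|^2,
\end{align*}
because $|\Delta(\bw)|^2=\sum_{i<j}\big((R^-_{ij}-R^-_{ji})^2+(S^-_{ij}-S^-_{ji})^2\big)$. Add the bounds for $\|\bw\|_0^2$, $\|\bw\|_1^2$ and $\|\bw\|_2^2$. What remains beyond the claimed terms is the sum of $4d^2+\frac32ds+\frac17s^2$ over $s=\tr R^+$ and $s=-\tr S^+$. This form is positive definite because $\frac94<\frac{16}7$.
\end{proof}

\section{Two identities in the $4\times4$ case}

Write $\{\mu\}=\mu(\omega)$ for a 4-form $\mu$. For a $4\times4$ matrix $M$ define the triple of minors
\[
\delta(M)=(\det M_{12,34},\ \det M_{13,42},\ \det M_{14,23}),
\]
and its polarization $\delta(M,M')=\delta(M+M')-\delta(M)-\delta(M')$.

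In this section and the next, $G$ and $H$ denote symmetric $4\times4$ matrices, and $K=G\circ H$. Put $(g_1,g_2,g_3)=(G_{12}G_{34},G_{13}G_{24},G_{14}G_{23})$, and define $h_i$ likewise. Then $\delta(G)=(g_2-g_3,g_3-g_1,g_1-g_2)$ lies in the plane $\Pi$ of triples with zero sum. With the area form $v\times w=v_1w_2-v_2w_1$ on $\Pi$ we have $\delta(G)\times w=\sum g_iw_i$. Expanding the trace gives
\begin{equation}\label{area}
4\,\delta(G)\times\delta(H)=\{\tr(G\Theta H\Theta G\Theta H\Theta)\}.
\end{equation}
Let $(\mu,\mu')$ be the inner product of $\mu\hk\omega$ and $\mu'\hk\omega$ when the basis of $\cH$ is given the Gram matrix $K$. For vectors $u_1,u_2,v_1,v_2\in\R^4$ put
\begin{gather*}
\delta=\delta(G),\quad\delta'=\delta(H),\quad
D=\delta(G,u_1u_2^T-u_2u_1^T),\quad D'=\delta(H,v_1v_2^T-v_2v_1^T),\\
F_{ij}=u_i^T\Theta v_j,\qquad C_{ij}=u_i^T\Theta H\Theta G\Theta v_j .
\end{gather*}

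\begin{lemma}\label{id1}
We have
\begin{multline*}
(F_{11},F_{22})-(F_{12},F_{21})+(u_1^T\Theta H\Theta u_2,\,v_1^T\Theta G\Theta v_2)\\
-(C_{11},C_{22})+(C_{12},C_{21})=E-\tfrac12(\delta\times\delta')E',
\end{multline*}
where
\begin{align*}
E&=\tfrac12\sum_{\cyc}(\delta_1\delta_2'+\delta_2\delta_1')D_3D_3',\\
E'&=\{F_{21}C_{12}+F_{12}C_{21}-F_{11}C_{22}-F_{22}C_{11}\}.
\end{align*}
\end{lemma}

\begin{proof}
Both sides are multilinear, alternate in the $u_i$ and in the $v_i$, and are unchanged by relabeling the four indices. So we may take $(u_1,u_2)=(e_1,e_2)$, and $(v_1,v_2)$ equal to $(e_1,e_2)$, $(e_1,e_3)$ or $(e_3,e_4)$. Put $k_1=K_{13}K_{23}K_{44}+K_{14}K_{24}K_{33}$ and $k_2=H_{12}G_{13}K_{23}K_{44}$. In the three cases the left side is as follows:
\[
\begin{array}{l|l}
\text{first three terms}&\text{last two terms}\\ \hline
k_1-K_{34}(g_2h_2+g_3h_3)&-k_1+K_{34}(g_2h_3+g_3h_2)\\
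-k_2+G_{34}H_{24}\,g_2h_1&k_2+G_{34}H_{24}(g_3h_3-g_3h_1-g_2h_3)\\
G_{34}H_{12}(g_2h_2-g_3h_3)&G_{34}H_{12}(\delta_1h_1+g_1\delta_1'-2g_2h_2+2g_3h_3)
\end{array}
\]
The row sums are $-K_{34}\delta_1\delta_1'$, $-G_{34}H_{24}\delta_1\delta_2'$ and $G_{34}H_{12}(\delta_2\delta_2'-\delta_3\delta_3')$. On the right, $D=G_{34}(0,-1,1)$. The triple $D'$ is $H_{34}(0,-1,1)$, $H_{24}(1,0,-1)$ or $H_{12}(0,-1,-1)$, and $E'$ is $0$, $G_{34}H_{24}$ or $0$. The two sides agree.
\end{proof}

\begin{lemma}\label{id2}
Let $d_{ij}=\delta\big(G,\frac12(u_iu_j^T+u_ju_i^T)\big)$ and $d_*=\delta(u_1u_1^T+u_2u_2^T)$. For $w\in\Pi$,
\[
\tfrac14\sum_{\cyc}w_1w_2D_3^2=(d_{11}\times w)(d_{22}\times w)-(d_{12}\times w)^2-(\delta\times w)(d_*\times w).
\]
\end{lemma}

\begin{proof}
Let $\xi=u_1u_2^T-u_2u_1^T$, so that $d_*=(\xi_{12}\xi_{34},\xi_{13}\xi_{42},\xi_{14}\xi_{23})$. We have $2d_{ij}\times w=u_i^TMu_j$, where $M$ is symmetric with zero diagonal, $M_{12}=w_1G_{34}$, $M_{34}=w_1G_{12}$, and likewise for the other two matchings. By Cauchy--Binet, four times the first two terms on the right equals $\sum_{i<j,\,k<l}\xi_{ij}\xi_{kl}\det M_{ij,kl}$. This has the same coefficients as $\sum_{\cyc}w_1w_2D_3^2$ on monomials of the types $\xi_{12}^2$ and $\xi_{12}\xi_{13}$, and exceeds it by
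\[
-2\sum_{\cyc}(d_*)_1(\delta_3w_2^2+\delta_2w_3^2).
\]
The excess equals $4(\delta\times w)(d_*\times w)$, by polarizing the identity $(v\times w)^2=-\sum_{\cyc}w_1^2v_2v_3$ on $\Pi$.
\end{proof}

\section{Toward a certificate for $n=6$}

Write $[\mu]=\mu(\omega_0)$ for a 3-form $\mu$. Define the forms
\[
f'=b^T\Psi a,\qquad\lambda=a^T\Psi\Psi^Tb,\qquad\rho=a^T\Psi^T\Psi b,\qquad\chi_{uv}=u^T\Psi\Psi^T\Psi v,
\]
and the polynomials
\begin{gather*}
c_{uv}=[\chi_{uv}],\qquad c_a=c_{aa},\qquad c_b=c_{bb},\\
l=[f\lambda],\quad l'=[f'\lambda],\quad r=[f\rho],\quad r'=[f'\rho],\quad \nu=\sigma c_{ab}-l-r.
\end{gather*}
The remaining squares will come from
\begin{align*}
\bp&=(\lambda-\rho)\hk\omega_0+c_{ab}(\ba-\bb),\\
\bx&=(f+f')\hk\omega_0+\ba\wedge(\lambda\hk\omega_0)-\bb\wedge(\rho\hk\omega_0)-c_{ab}\,\ba\wedge\bb,\\
W&=c_ab-\psi(\bp),\qquad W'=-c_ba-\psi'(\bp).
\end{align*}

\begin{proposition}\label{formula}
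The following is a polynomial identity:
\begin{multline}\label{key}
J_{616}=\|\bx\|^2+\|\by\|^2+\|\bz\|^2+\|\Psi(\bp)\|_F^2+|W|^2+|W'|^2+(c_{ab}-c_{ba})^2\\
-\nu^2+2c_a(l-l')+2c_b(r-r').
\end{multline}
\end{proposition}

\begin{proof}
Restrict all forms to $\cH$, and write $\chi=\chi_{ab}$, $c=c_{ab}+c_{ba}$ and $\theta=\theta_1\theta_2\theta_3\theta_4$. Let $\partial$ be insertion of $\one$ into a form. It is an antiderivation with $\partial\Psi=I$, and its adjoint for $\langle\,,\rangle$ is left multiplication by $\kappa=\tau+\phi+\phi'$. We have $\{\mu\}=[\partial\mu]$ and $\{\tau\mu\}=4[\mu]$, and
\[
\partial\rho=-\partial\lambda=f-f',\qquad\partial\chi=\lambda+\rho,\qquad\partial\chi_{uu}=0 .
\]
Hence $\chi_{uu}=c_{uu}\partial\theta$, $\chi_{ba}=c\,\partial\theta-\chi$ and $\{f\chi\}=\nu$. Put
\begin{gather*}
\pi=l-l',\qquad k=\{\phi\chi\},\qquad m=\{\phi f\lambda\},\qquad j=\{\phi f\rho\},\\
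k'=\{\phi'\chi\},\qquad m'=\{\phi'f\lambda\},\qquad j'=\{\phi'f\rho\}.
\end{gather*}
Note that $\{\lambda^2\}=-2\pi$. Applying $\partial$ to the vanishing 5-forms $\phi f\chi$, $\phi'f\chi$ and $\phi\lambda^2$ gives
\begin{equation}\label{rel}
j=\sigma k-|a|^2\nu-m,\qquad j'=\sigma k'-|b|^2\nu-m',\qquad \{\phi f'\lambda\}=m-|a|^2\pi .
\end{equation}

{\em Step 1: extracting $\bp$ and $\bx$.} Apply Lemma~\ref{id1} with
\begin{gather*}
G=U_0^T(I+aa^T)U_0,\qquad H=U_0^{-1}(I+bb^T)U_0^{-T},\\
(u_1,u_2)=(U_0^Ta,U_0^Tb),\qquad (v_1,v_2)=(U_0^{-1}a,U_0^{-1}b).
\end{gather*}
Then $(\mu,\mu')=\langle\mu,\mu'\rangle+\langle f\mu,f\mu'\rangle$. The forms $F_{11},F_{22},F_{12},F_{21}$ are $\phi,\phi',f,f'$, the two 2-forms are $\lambda+f\phi'$ and $\rho+\phi f$, and
\begin{gather*}
C_{11}=\chi_{aa}-f\rho,\qquad C_{22}=\chi_{bb}-f\lambda,\qquad C_{12}=\chi,\\
C_{21}=\chi_{ba}-\phi\lambda-\phi'\rho+\phi\phi'f .
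\end{gather*}
The terms $\langle f\phi,f\phi'\rangle$ and $\langle f\lambda,f\rho\rangle$ cancel, and the lemma becomes
\begin{equation}\label{mid}
\langle\phi,\phi'\rangle=\langle f,f'\rangle-\langle\lambda,\rho\rangle-\langle\lambda,\phi f\rangle+\langle\rho,\phi'f\rangle-\langle\chi,C_{21}\rangle+T,
\end{equation}
where
\begin{multline}\label{T}
T=E-\tfrac12(\delta\times\delta')E'-\nu(\sigma c-\nu+m+j')+(4+\gamma+\sigma^2)c_ac_b\\
-c_a(4l+m+m')-c_b(4r+j+j').
\end{multline}
Let $\zeta=\phi-\phi'$ and $g=\rho-\lambda-\tau f$. The rules for $\partial$ and its adjoint give
\begin{align*}
\langle f,f'\rangle&=\|f\|^2-\tfrac12\langle\kappa f,\rho-\lambda\rangle,\\
4\langle\lambda,\rho\rangle&=(4+\gamma)\|\chi\|^2-\{\kappa\chi\}^2-\|\rho-\lambda\|^2,\\
\langle\zeta f,\lambda+\rho\rangle&=-\langle\zeta\tau f+2\phi\phi'f,\chi\rangle,\\
C_{21}&=\tfrac12\zeta(\rho-\lambda)+\phi\phi'f-(1+\tfrac12\gamma)\chi+\big(c+\tfrac12(k+k')\big)\partial\theta,\\
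\langle\chi,\partial\theta\rangle&=\{\kappa\chi\}=4c_{ab}+k+k'.
\end{align*}
Substituting these into (\ref{mid}) shows that the last three terms of (\ref{start}) sum to
\begin{multline}\label{step1}
\tfrac14\Big(\|g\|^2-2\langle\zeta g,\chi\rangle+\gamma\|\chi\|^2-\{\zeta\chi\}^2\Big)\\
+(c_{ab}-c_{ba})^2+T-(c+k)(c+k').
\end{multline}
The large parenthesis is the squared norm of
\[
g\hk\omega-(\ba-\bb)\wedge(\chi\hk\omega)=-\bi\wedge\bp-2\bx .
\]
This equality follows from $\mu\hk\omega=\partial\mu\hk\omega_0+(-1)^{\deg\mu}\one\wedge(\mu\hk\omega_0)$ and $\one=\bi+\ba+\bb$. So the first line of (\ref{step1}) is $\|\bp\|^2+\|\bx\|^2$.

{\em Step 2: evaluating $T$.} Let $G_0=U_0^TU_0$, $H_0=G_0^{-1}$ and $d_0=\delta(G_0)$. Jacobi's theorem on complementary minors gives $\delta(M^{-1})=\delta(M)/\det M$. Evaluating and differentiating at $G_0$, which has determinant one, gives
\[
\delta(H_0)=d_0,\qquad \delta(H_0,H_0MH_0)=\tr(H_0M)\,d_0-\delta(G_0,M).
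\]
The rank-one terms $G-G_0=u_1u_1^T$ and $H-H_0=v_2v_2^T$ do not affect $D$ and $D'$. Hence $D'=-D$. With $d_{uv}=\delta\big(G_0,\frac12U_0^T(uv^T+vu^T)U_0\big)$ we also get
\[
\delta=d_0+d_{aa},\qquad\delta'=(1+|b|^2)d_0-d_{bb}.
\]

By (\ref{area}), for symmetric $M$ and $M'$,
\[
4\,\delta(U_0^TMU_0)\times\delta(U_0^{-1}M'U_0^{-T})=\{\tr(M\Psi M'\Psi^TM\Psi M'\Psi^T)\}.
\]
Take $M'=I+vv^T$, first with $M=I+uu^T$ and then with $M=aa^T+bb^T$. Expanding, and using $\{\mu\}=[\partial\mu]$, gives
\begin{align*}
(d_0+d_{uu})\times\big((1+|v|^2)d_0-d_{vv}\big)&=-c_{uu}-c_{vv}-\{(u^T\Psi v)\chi_{uv}\},\\
d_*\times\big((1+|v|^2)d_0-d_{vv}\big)&=\pi-\{(a^T\Psi v)(b^T\Psi v)\lambda\}.
\end{align*}
In particular $\delta\times\delta'=-(c_a+c_b+\nu)$. Separating degrees in $u$ and $v$ gives
\[
d_0\times d_{uu}=c_{uu},\qquad d_{uu}\times d_{vv}=\{(u^T\Psi v)\chi_{uv}\}-|v|^2c_{uu}.
\]
The antisymmetry of $d_{aa}\times d_{bb}$ now says that
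\begin{equation}\label{q}
q:=l-l'+r-r'=\sigma c-|b|^2c_a-|a|^2c_b,
\end{equation}
and it follows that $E'=2(q+m+j')$. Polarizing in $u$ and $v$, and using (\ref{rel}), gives the table
\[
\begin{array}{c|cc}
d&d\times\delta&d\times\delta'\\ \hline
d_0&c_a&-c_b\\
d_{aa}&-c_a&-c_a-\nu\\
d_{bb}&|b|^2c_a-c_b-\nu&-(1+|b|^2)c_b\\
2d_{ab}&-(c+k-\sigma c_a)&-(c+k'+\sigma c_b)\\
d_*&\pi+m&\pi+m'
\end{array}
\]
Apply Lemma~\ref{id2} to $G_0$, and polarize in $w$ at $(\delta,\delta')$. Since $D'=-D$,
\begin{multline*}
E=(c+k-\sigma c_a)(c+k'+\sigma c_b)-2(1+|b|^2)c_ac_b\\
+2(c_a+\nu)(|b|^2c_a-c_b-\nu)+2c_a(\pi+m')-2c_b(\pi+m).
\end{multline*}
Insert this in (\ref{T}), then eliminate $j,j'$ by (\ref{rel}) and $\sigma c$ by (\ref{q}). The result is
\[
T-(c+k)(c+k')=|b|^2c_a^2+|a|^2c_b^2-\nu^2-2c_a(\nu+l+l')-2c_b(\nu+r+r').
\]
Finally, $b^T\psi(\bp)=\nu+2l$ and $a^T\psi'(\bp)=-\nu-2r$. Completing the squares $|W|^2$ and $|W'|^2$ turns (\ref{start}) and (\ref{step1}) into (\ref{key}).
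\end{proof}

\section{The $6\times6$ case}

It remains to absorb the three terms in the second line of (\ref{key}).

We begin with $\nu^2$. By (\ref{coords}) we have $\psi^T\psi'=(z-z')f$. This 2-form has square zero, and its value on $\bx$ is $-\nu$. The form $\psi^T\Xi\psi'$ takes the values $c_{ab}$, $-c_{ab}$ and $-l-r$ on the three multivectors in
\[
\bz=t\,(\bb\wedge\omega_0)-(\sigma-t)(\ba\wedge\omega_0)+\ba\wedge\bb\wedge(f\hk\omega_0),
\]
so its value on $\bz$ is $\nu$. Lemmas~\ref{two}(a) and~\ref{four} therefore give
\begin{equation}\label{absnu}
\|\bx\|_2^2+\|\bz\|^2-\nu^2\succeq\tfrac19|\Gamma^+(\bx)|^2+\tfrac89|\Gamma^-(\bx)|^2 .
\end{equation}

For the term $2c_a(l-l')$ we use the row vectors
\[
X=(\psi^TN)(\bx),\qquad Y=(\psi^T\Xi)(\by),
\]
and the coordinates $x_{i,jk}=(\psi_iN_{jk})(\bx)$.

\begin{lemma}\label{rels}
With $\Sigma=\sum_{i,j,k}x_{i,jk}x_{j,ik}$, we have
\begin{align*}
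-2c_al'&=XW+N(\bp)\cdot\Gamma(\bx),\\
2c_al&=YW+N(\bp)\cdot(N\Gamma-\Gamma N)(\by),\\
2c_a(l+l')&=|X|^2+2\,\Gamma(\bx)\cdot\Xi(\bx)-\Sigma .
\end{align*}
\end{lemma}

\begin{proof}
The forms $\Psi$ and $\psi$ vanish on $\bb$, and $\psi^T\Psi=z\psi^T$. Hence $\psi^TN\psi=2\psi^T\Psi\psi=0$. Evaluating this 3-form on $\bp\wedge\bx$ gives $X\psi(\bp)=N(\bp)\cdot\Gamma(\bx)$. The definition of $\bx$ gives $Xb=-(l+l')+(l-l')=-2l'$. This proves the first identity.

Next let $\Phi=\frac12\psi^T\Xi\psi=\frac12\sum_k(\psi^TN)_k^2$, so that $\Phi(\ba\wedge\omega_0)=[a^T\Xi\Psi^Ta]=c_a$. With $s=f(\ba-\bb)$ we have
\[
\by=s\,\omega_0-(\ba-\bb)\wedge(f\hk\omega_0),\qquad
\bp\wedge\by=f(\bp)\,(\ba-\bb)\wedge\omega_0 .
\]
The first equation gives $Yb=l+r-sc_{ab}$, while $f(\bp)=l-r+sc_{ab}$. Evaluating $\Phi$ on the second gives
\[
-Y\psi(\bp)+N(\bp)\cdot(N\Gamma-\Gamma N)(\by)=c_a(l-r+sc_{ab}).
\]
Adding $c_aYb$ to both sides proves the second identity.

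Modulo $\bb$ we have $\bx\wedge\bx=2(l+l')\,\ba\wedge\omega_0$. The third identity is the expansion of $\Phi(\bx\wedge\bx)$ by (\ref{pl}).
\end{proof}

The coordinates of $X$ are sums of disjoint triples of the $x_{i,jk}$, so $\|\bx\|_\psi^2\succeq\frac13|X|^2$. Also
\[
\|\bx\|_\psi^2-\Sigma=\sum_{i<j<k}(x_{i,jk}+x_{j,ki}+x_{k,ij})^2\succeq0 .
\]
Thus $\|\bx\|_\psi^2\succeq\frac3{13}\Sigma+\frac{10}{39}|X|^2$. Adding the identities of Lemma~\ref{rels} with weights $\frac{16}{13},\frac{10}{13},\frac3{13}$ gives
\begin{multline}\label{absa}
\|\bx\|_\psi^2+2c_a(l-l')\succeq\tfrac{19}{39}|X|^2+\tfrac{16}{13}XW+\tfrac{10}{13}YW+\tfrac6{13}\Gamma(\bx)\cdot\Xi(\bx)\\
+N(\bp)\cdot\Big(\tfrac{16}{13}\Gamma(\bx)+\tfrac{10}{13}(N\Gamma-\Gamma N)(\by)\Big).
\end{multline}

The last term of (\ref{key}) is handled by symmetry. The proof of (\ref{absa}) applies equally after replacing $\Psi$ by $\Psi^T$ and exchanging $(a,\ba,z,\psi,t)$ with $(b,\bb,z',\psi',\sigma-t)$. This operation fixes $f,f',\bp,\bx,\Xi$ and negates $N$ and $\by$. It sends $c_a,l,l',W,\Gamma$ to $-c_b,-r,-r',W',\Gamma'$. Let $X',Y'$ be the images of $X,Y$. We obtain a lower bound for $\|\bx\|_{\psi'}^2+2c_b(r-r')$, namely the right side of (\ref{absa}) with $X,Y,W,\Gamma$ primed and with the sign of its second line reversed.

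Now insert these two bounds and (\ref{absnu}) into (\ref{key}). Bound $\|\by\|^2$ by Lemma~\ref{three}, and use $\|\Psi(\bp)\|_F^2\succeq|N(\bp)|^2$ and $\|\bx\|_0^2\succeq\frac12|\Xi(\bx)|^2$. The outcome is
\begin{multline*}
J_{616}\succeq Q_1(W,X,Y)+Q_1(W',X',Y')\\
+Q_2\big(N(\bp),\Gamma^-(\bx),\Delta(\by)\big)+Q_3\big(\Xi(\bx),\Gamma^+(\bx)\big).
\end{multline*}
Here each $Q_i$ is a quadratic form, summed over the coordinates of its arguments, and the three Gram matrices are
\[
\renewcommand{\arraystretch}{1.25}
\begin{bmatrix}1&\frac8{13}&\frac5{13}\\ \frac8{13}&\frac{19}{39}&0\\ \frac5{13}&0&\frac23\end{bmatrix},\qquad
\begin{bmatrix}1&\frac8{13}&\frac5{13}\\ \frac8{13}&\frac89&0\\ \frac5{13}&0&\frac27\end{bmatrix},\qquad
\begin{bmatrix}\frac12&\frac3{13}\\ \frac3{13}&\frac19\end{bmatrix}.
\]
In each the trailing block is positive and diagonal. The Schur complements of these blocks are $\frac5{6422}$, $\frac{19}{338}$ and $\frac7{338}$, so all three matrices are positive definite and $J_{616}\succeq0$. We have proved our main result.

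\begin{theorem}\label{main}
Let $G=LL^T$ with $L$ a real unit lower triangular $6\times6$ matrix. The numerator $J_{616}$ of the $(1,6)$ entry of $(G\circ G^{-1})^{-1}$ is a sum of squares of polynomials with rational coefficients in the fifteen free entries of $L$.
\end{theorem}

Any off-diagonal position can be moved to $(1,6)$ by a permutation before the Cholesky factor is taken, and $G\circ G^{-1}$ is positive definite. The theorem therefore certifies nonnegativity of the entire $6\times6$ IRGA.

\section{The $5\times5$ case}

The certificate specializes to the polynomial left open in\,\cite{uw1} for $n=5$.

\begin{theorem}\label{five}
Each of $J_{512},J_{513},J_{514},J_{515}$ is a sum of squares of polynomials with rational coefficients in the ten Cholesky parameters.
\end{theorem}

\begin{proof}
Let $L_5$ be unit lower triangular of order five, and let $K_5$ be the RGA of $L_5L_5^T$. For $2\leq j\leq5$ take
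\[
L=\begin{bmatrix}L_5&0\\ \varepsilon e_j^T&1\end{bmatrix}.
\]
The leading block of $K$ is $K_5+O(\varepsilon^2)$. For $k\leq5$ we have $K_{k6}=-\varepsilon^2(L_5)_{kj}(L_5^{-1})_{jk}$, which by triangularity is $-\varepsilon^2$ if $k=j$ and zero otherwise. Hence $J_{616}=\varepsilon^2J_{51j}+O(\varepsilon^4)$.

Substitute this $L$ in a rational decomposition $J_{616}=\sum_ip_i^2$. Every $p_i$ must vanish at $\varepsilon=0$. So $J_{51j}$ is the sum of the squares of the coefficients of $\varepsilon$ in the $p_i$.
\end{proof}

\begin{remark}
Permuting $G$ does not act polynomially on its Cholesky parameters. The numerators of different entries are thus equivalent for nonnegativity, but not automatically for being sums of squares. Theorem~\ref{main} gives the certificate sought in\,\cite{uw1} with $(1,6)$ as the typical entry. It does not assert that $J_{612}$ is a sum of squares, and we leave that question open.
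\end{remark}

\section{Discussion}

We have shown that the SOS route proposed in\,\cite{uw1} reaches the true limit $n=6$. It does so in the original variables, over $\Q$, and without a multiplier. For this problem the lower bound from SOS certificates and the upper bound from counterexamples meet, as the dimension-pinning strategy intends.

The certificate is manageable because its polynomials are never expanded into monomials. Apart from one scalar and two vectors, they are built from the coordinates of four multivectors, and the exact formula (\ref{key}) is obtained before any weights are chosen. The usual difficulty of rounding on the boundary of the SOS cone therefore does not arise. Other polynomials that are defined as minors of structured Gram matrices may yield to the same treatment.

\end{document}
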